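# The Price of Exactness: Lower Bounds on Per-Cell Resources in Compositional Memory Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of compositional symbolic execution of Lööw et al. requires an over-approximate (OX) frame property for verification and an under-approximate (UX) frame property for bug-finding. Their CHERI model also solves a further problem: state shared by several cells must be split into one resource per cell. It does so by giving each byte a copy of the capability and a fragment of its tag. We show how far this kind of solution generalises.

We consider finite deterministic state shared by $n$ cells, where actions have fixed footprints and actions with disjoint footprints do not interfere. We consider memory models that never get stuck and whose per-cell resources determine the results of actions. With OX frame alone, one copy of the state and $O(n)$ further bits per cell always suffice. With both frame properties they do not, whatever the partial commutative monoid and however nondeterministic the ghost state. For infinitely many $n$, a single $b$-bit counter with suitable footprints needs resources of $\Theta(nb/\log n)$ bits, even for $b=1$. A counter with at most $n$ control bits and footprints of at most three cells needs $\Theta(nb)$ bits, against at most $b+3\log n$ with OX frame alone. For $b=1$, this gap is exponential.

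## 1 Introduction

Compositional symbolic execution (CSE) analyses functions one at a time. It records its results as specifications in separation logic (SL) or incorrectness separation logic (ISL) [3]. Lööw et al. [1] give a theory of CSE that is parametric on the memory model. Memories must form a partial commutative monoid (PCM), and actions must satisfy OX frame for verification and UX frame for bug-finding. We call a model with both frame properties *exact*.

These requirements do not by themselves make a model useful, as the CHERI case study shows [1, §6.5]. A CHERI capability spans several bytes but has a single validity tag. One attempted design kept the bytes together as a *chunk*. It was abandoned because a specification could not claim one byte of a stored capability. The final design gives every byte its own resource, holding a copy of the capability, an index and a *tag fragment*.

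This suggests a general recipe: to split shared state among cells, give each cell a copy of it and some bookkeeping. We ask whether the recipe always works, and whether the answer depends on which frame properties are required.

**Literature gap.** UX frame is known to call for extra state, such as markers for freed cells [3, 4]. Ayoun et al. [2] provide combinators that add such state soundly. These works construct particular models. We know of no lower bound on what UX frame costs when the designer may choose any PCM. The known size bounds for deterministic distributed automata [10, 11] do not answer this question, because memory models may choose ghost state nondeterministically and use composability to coordinate the choices.

**Contribution.** We formalise the splitting of a chunk into per-cell resources as a *fragmentation*. Its *width* is the number of bits in the parameter of its largest resource. Table 1 summarises our bounds. Logarithms are to base 2.

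**Table 1.** Least width for chunks on $n$ cells. The last three rows hold for every $b\ge1$ and infinitely many $n$.

| Chunk | § | Bits in chunk | OX frame only | Exact |
|---|---|---|---|---|
| Any chunk | 4 | $s$ | $\le s+O(n)$ | $O(n^2s+n^4)$, using [10] |
| Plain counter | 6.1 | $b$ | $\le b+O(n)$ | $\Theta(nb/\log n)$ |
| Scheduled counter | 6.2 | $\le b+n$ | $\le b+3\log n$ | $\Theta(nb)$ |
| Sealed checksum | 6.3 | $b+O(n)$ | $\le b+O(n)$ | $\le b+O(n)$, but $\Omega(nb)$ with deterministic local updates |

Our results are the following:

- The one-copy recipe works for every chunk if only OX frame is required (Thm. 4.3).
- It fails for exact models. Some cell may need $\Omega(n)$ copies' worth of information, and UX frame can increase the width exponentially (Thms. 6.1 and 6.2).
- Exact models can be narrower, by a factor of $\Omega(n)$, than all models with deterministic local updates (Thm. 6.3). The lower bounds therefore cover a strictly more powerful class than deterministic automata.

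**Scope limitations and caveats.** The lower bounds assume that reachable memories never get stuck. This is the convention in this line of work [2, 4], but it excludes ghost state that predicts future actions and blocks when wrong. The bounds also assume that the resources of a footprint determine the result of its action. Our hard chunks are constructed for the purpose, and we do not claim that they occur in an existing language. The bounds are tight up to constant factors for the two counters, but we do not determine the worst case over all chunks. Our constructions supply concrete memory models and resource models, without a symbolic layer. The proofs are not mechanised.

## 2 Overview

### 2.1 Background: Tag Fragments

Our running example is a simplified CHERI granule with $n$ bytes and one tag. Storing a byte clears the tag. Storing or loading a capability accesses all bytes and the tag.

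Every byte store writes the tag, yet we want a byte store to need only its own byte. Following [1], we give each byte a tag fragment and let the tag be the conjunction of the fragments. A byte store then clears only its own fragment. This works because stores to different bytes commute and do not observe each other. We take that property as the definition of a chunk.

### 2.2 The Step from OX to Exact Models

For a general chunk, let each action leave a time-stamped copy of the entire state in the cells it touches. An action reads its result off the newest copy in its footprint. The new copy and stamp depend on cells outside the footprint. OX frame allows this: the action chooses them nondeterministically, and the frame rules out the wrong choices.

> **Takeaway.** With OX frame alone, ghost state need only be correct for the order in which the actions actually ran.

UX frame says that a frame which fits the memory after an action also fitted it before. Hence we can undo any action whose cells have not been touched since, even if other actions came later. The resources from one execution can then be reassembled into many other reachable memories, and all of these must give correct results.

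We exploit this by adding a $K\times K$ matrix of values to a counter, with one cell per row and one per column. The final resources of row $i$ and column $j$, together with some older resources, reveal entry $(i,j)$. The older resources were chosen before that entry was supplied, so they carry no information about it. About $2K$ resources must therefore store about $K^2$ values.

> **Takeaway.** OX and UX soundness can be proved independently [1], but their costs are not independent. Requiring UX frame can enlarge even the SL specifications of a model.

### 2.3 Structure of Rest of Paper

We give the definitions in §3 and the general upper bounds in §4. We develop the lower-bound argument in §5 and treat the three chunks of Table 1 in §6.

## 3 Chunks and Fragmentations

**Memory models.** We use the concrete memory models of [1], restricted to well-formed memories. Arguments are treated as part of the action. A memory model consists of a PCM of memories, with composition $\cdot$, and transitions $\mu\xrightarrow{a}(o,v,\mu')$. Here $o\in\{\mathit{ok},\mathit{err},\mathit{miss}\}$ is the outcome and $v$ is the result. The frame properties [1, Instance Property 2] are:

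- **(OX)** If $\mu\cdot\varphi\xrightarrow{a}(o,v,\nu)$, then either $\mu$ has an $a$-transition with outcome $\mathit{miss}$, or $\mu\xrightarrow{a}(o,v,\mu')$ for some $\mu'$ with $\nu=\mu'\cdot\varphi$.
- **(UX)** If $\mu\xrightarrow{a}(o,v,\mu')$ with $o\ne\mathit{miss}$, and $\mu'\cdot\varphi$ is defined, then $\mu\cdot\varphi$ is defined and $\mu\cdot\varphi\xrightarrow{a}(o,v,\mu'\cdot\varphi)$.

The PCM may be infinite and need not be cancellative. Transitions may be nondeterministic.

**Definition 3.1 (Chunk).** A *chunk* consists of a set $C$ of $n$ cells, a finite set $Q$ of states, an initial state $q_0$, and a finite set $A$ of actions. Each action $a$ has a nonempty footprint $\mathrm{fp}(a)\subseteq C$, an update $\delta_a:Q\to Q$, and a result function $\mathrm{out}_a$ on $Q$. We require
$$\mathrm{fp}(a)\cap\mathrm{fp}(a')=\emptyset\quad\Longrightarrow\quad\delta_a\circ\delta_{a'}=\delta_{a'}\circ\delta_a\ \text{ and }\ \mathrm{out}_a\circ\delta_{a'}=\mathrm{out}_a.\tag{1}$$

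For a word $w\in A^*$, let $q(w)$ be the state reached from $q_0$ by $w$. An action *touches* the cells of its footprint.

**Example.** The granule has $Q=\mathrm{Byte}^n\times\mathrm{Bool}$. Byte loads and stores have one-cell footprints. Capability loads and stores have footprint $C$. Clearing the tag twice is the same as clearing it once, so (1) holds.

**Definition 3.2 (Fragmentation).** A *fragmentation* of a chunk consists of:

- a memory model for $A$ that satisfies (OX), with an initial memory $\mu_0$;
- for each cell $c$, a finite set $\Lambda_c$ of *labels* and an assertion $\mathsf{Frag}(c;\lambda)$ for each $\lambda\in\Lambda_c$.

An assertion may denote any set of memories. Write $\mathsf{Frag}(c;-)$ for the disjunction over $\Lambda_c$. We require three conditions.

- **(F1) Initial split.** $\mu_0\models\circledast_{c\in C}\,\mathsf{Frag}(c;-)$.
- **(F2) Small specifications.** For each action $a$ there is a function $\mathrm{res}_a$ such that, for every tuple $\vec\lambda$ of labels on $\mathrm{fp}(a)$, this SL triple is valid:
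$$\{\circledast_{c\in\mathrm{fp}(a)}\mathsf{Frag}(c;\lambda_c)\}\ \ a\ \ \{\mathit{ok}:\ \mathsf{ret}=\mathrm{res}_a(\vec\lambda)\ast\circledast_{c\in\mathrm{fp}(a)}\mathsf{Frag}(c;-)\}.$$
That is, every $a$-transition from the precondition has outcome $\mathit{ok}$, returns $\mathrm{res}_a(\vec\lambda)$, and ends in a memory that again splits into fragments of the same cells.
- **(F3) Faithfulness without blocking.** Let $\mu$ be reachable from $\mu_0$ by $w$, and let $a\in A$. Then $\mu$ has an $a$-transition, and all its $a$-transitions have outcome $\mathit{ok}$ and result $\mathrm{out}_a(q(w))$.

The *width* is $\max_c\log|\Lambda_c|$. The fragmentation is *exact* if its memory model also satisfies (UX).

Only labels count towards the width. A fragment may hide any amount of further ghost state, including shares of ghost state common to all cells. Also, (F2) asks for SL validity only, even in the exact case. Both choices strengthen the lower bounds.

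## 4 Constructing Fragmentations

### 4.1 Trackers

**Definition 4.1 (Tracker).** A *tracker* consists of finite label sets $\Lambda_c$, a set $\Gamma\subseteq\prod_c\Lambda_c$ of configurations, an initial configuration, and functions $\mathrm{next}_a:\Gamma\to\Gamma$ and $\mathrm{res}_a$. The function $\mathrm{next}_a$ may change only the labels on $\mathrm{fp}(a)$. If $\gamma$ is the configuration reached by $w$, we require
$$\mathrm{res}_a(\gamma|_{\mathrm{fp}(a)})=\mathrm{out}_a(q(w)).$$
The tracker is *local* if $\Gamma$ is the whole product and the new labels on $\mathrm{fp}(a)$ depend only on the old labels on $\mathrm{fp}(a)$.

**Example.** Tag fragments form a local tracker for the granule, with $\Lambda_c=\mathrm{Byte}\times\mathrm{Bool}$.

**Lemma 4.2.** *A tracker yields a fragmentation with the same label sets. If the tracker is local, the fragmentation is exact.*

*Proof.* The memories are the restrictions of configurations in $\Gamma$ to subsets of $C$. Two memories compose if their domains are disjoint and their union is a memory. Memories are closed under restriction, so they form a PCM. The assertion $\mathsf{Frag}(c;\lambda)$ holds only of $\{c\mapsto\lambda\}$, and $\mu_0$ is the initial configuration.

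If $\mathrm{fp}(a)\not\subseteq\mathrm{dom}\,\mu$, the only $a$-transition of $\mu$ is a miss. Otherwise, each $\gamma\in\Gamma$ extending $\mu$ gives a transition
$$\mu\xrightarrow{a}\big(\mathit{ok},\ \mathrm{res}_a(\mu|_{\mathrm{fp}(a)}),\ \mathrm{next}_a(\gamma)|_{\mathrm{dom}\,\mu}\big).$$

For (OX), suppose $\mu$ does not miss. A transition of $\mu\cdot\varphi$ comes from some $\gamma$. The same $\gamma$ gives the required transition of $\mu$, because $\mathrm{next}_a$ leaves $\varphi$ unchanged. Conditions (F1) and (F2) are immediate. Memories with domain $C$ follow the tracker, which gives (F3).

For a local tracker, composability depends only on domains, and transitions preserve domains. The update does not depend on the extension $\gamma$. Hence (UX) holds. ∎

### 4.2 OX Frame: One Copy Suffices

We use the bounded time-stamps of Israeli and Li [12], with a tournament due to Erdős [13]. We need a tournament $\mathcal T_n$ in which every set of at most $n$ vertices is beaten by a common vertex. One exists on $N=n^22^{n+2}$ vertices. Indeed, since $\ln N<3n$, a random tournament fails with probability at most
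$$N^n(1-2^{-n})^{N-n}\le\exp(n\ln N-4n^2+1)<1.$$

**Theorem 4.3 (OX upper bound).** *Every chunk has a fragmentation of width at most $\log|Q|+n+2\log n+2$.*

*Proof.* A label is a pair of a *stamp* in $\mathcal T_n$ and a *copy* in $Q$. Initially all cells hold the same stamp and the copy $q_0$. Let $t_c$ be the position of the last action that touched $c$, or $0$ if there is none. We maintain this invariant:

- cell $c$ holds the state reached after $t_c$ actions;
- cells with equal $t_c$ have equal stamps;
- if $t_c>t_{c'}$, the stamp of $c$ beats the stamp of $c'$.

The labels of any nonempty set of cells thus identify the newest copy among them. The newest copy overall is the current state $q$.

The function $\mathrm{next}_a$ picks a stamp $\tau$ that beats all current stamps and writes $(\tau,\delta_a(q))$ to every cell of $\mathrm{fp}(a)$. This preserves the invariant. The function $\mathrm{res}_a$ applies $\mathrm{out}_a$ to the newest copy in $\mathrm{fp}(a)$. All actions since that copy was written are disjoint from $\mathrm{fp}(a)$, so the result is correct by (1). Take $\Gamma$ to be the reachable configurations and apply Lem. 4.2. ∎

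**Precision.** The nondeterminism of this model does not affect results, even on partial memories. Call two states *$D$-equivalent* if they give the same results for all words that touch only $D$. By (1), actions disjoint from $D$ preserve the $D$-class of a state. Let $\mu$ have nonempty domain $D$. Every reachable configuration extending $\mu$ then has a current state that is $D$-equivalent to the newest copy in $\mu$. By induction, every execution from $\mu$ of a word touching only $D$ returns the results that the chunk returns from that copy.

### 4.3 Both Frames: Finite Width Suffices

Exact fragmentations always exist, by Zielonka's theorem [9]. We state the version we need.

A *cut* of a word $w=a_1\dots a_N$ is a set $Y$ of positions with this property: if $t\in Y$, $s<t$, and $a_s$ and $a_t$ share a cell, then $s\in Y$. Initial segments are cuts, and so are unions and intersections of cuts. Let $w|_Y$ be the subword at $Y$. The *view* of a cell $c$ is the subword at the least cut that contains all positions touching $c$.

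A *deterministic asynchronous automaton* has a local state for each cell. Each letter updates the local states on its footprint as a function of those states. The automaton is *locally rejecting* if each cell has a set of rejecting states, occupied exactly when its view cannot be extended to an accepted word.

**Theorem (Genest, Gimbert, Muscholl and Walukiewicz [10]).** *Take a deterministic automaton with $m$ states whose letters have footprints among $n$ cells, and in which letters with disjoint footprints commute. Its language is accepted by a locally rejecting deterministic asynchronous automaton with at most $4^{n^4}m^{n^2}$ local states per cell.*

**Corollary 4.4.** *Every chunk has an exact fragmentation of width $O(n^2\log|Q|+n^4)$.*

*Proof.* Use letters $(a,v)$ with footprint $\mathrm{fp}(a)$, for $v$ in the range of $\mathrm{out}_a$. The letter $(a,v)$ takes $q$ to $\delta_a(q)$ if $v=\mathrm{out}_a(q)$, and to a rejecting sink otherwise. All states of $Q$ accept. By (1), the theorem applies.

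Append $(a,v)$ to an accepted word and fix $c\in\mathrm{fp}(a)$. The letters outside the view of $c$ are disjoint from $\mathrm{fp}(a)$ and can be commuted to the end. By (1), the view is accepted exactly when $v$ is the correct result. The language is prefix-closed. So the correct result is the unique $v$ whose transition exists and leaves $c$ in a non-rejecting state.

This test reads only the local states on $\mathrm{fp}(a)$. It defines $\mathrm{res}_a$ and $\mathrm{next}_a$ on the tuples that occur, and we extend them arbitrarily to other tuples. We obtain a local tracker, and Lem. 4.2 applies. ∎

## 5 Lower Bounds for Exact Fragmentations

### 5.1 One Execution Serves All Cuts

In an exact model, actions on disjoint cells may make correlated choices, just as two allocations must choose different addresses. We therefore cannot combine pieces of different executions. Instead, we take a single execution apart.

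Let $w_{\le t}$ be the prefix of $w$ of length $t$. For a cut $Y$ of $w$, let $\mathrm{last}_c(Y)$ be the last position in $Y$ that touches $c$, or $0$ if there is none.

**Lemma 5.1 (Cut lemma).** *In an exact fragmentation, one can assign a label $\lambda_c(w)\in\Lambda_c$ to every cell $c$ and word $w$ such that:*

1. *$\lambda_c(wa)=\lambda_c(w)$ whenever $c\notin\mathrm{fp}(a)$;*
2. *for every word $w$, cut $Y$ of $w$ and action $a$,*
$$\mathrm{res}_a\Big(\big(\lambda_c(w_{\le\mathrm{last}_c(Y)})\big)_{c\in\mathrm{fp}(a)}\Big)=\mathrm{out}_a\big(q(w|_Y)\big).$$

*Proof.* **Choosing executions.** By induction on $w$, we choose labels $\lambda_c(w)$ and memories $\mu_c(w)\models\mathsf{Frag}(c;\lambda_c(w))$ such that $\prod_c\mu_c(w)$ is reachable from $\mu_0$ by $w$. For the empty word, use (F1).

For $wa$, write $\prod_c\mu_c(w)=\pi\cdot\varphi$, where $\pi$ collects the cells of $\mathrm{fp}(a)$. By (F3), $\pi\cdot\varphi$ has an $a$-transition. By (F2), $\pi$ cannot miss. So (OX) gives an $\mathit{ok}$-transition from $\pi$ to some $\pi'$ such that $\pi'\cdot\varphi$ is reachable by $wa$. By (F2), $\pi'$ splits into fragments of the cells in $\mathrm{fp}(a)$. We take these fragments and their labels, and leave the other cells unchanged. This proves (1). It also gives an $\mathit{ok}$-transition under $a$
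$$\text{from }\prod_{c\in\mathrm{fp}(a)}\mu_c(w)\text{ to }\prod_{c\in\mathrm{fp}(a)}\mu_c(wa).\tag{2}$$

**Undoing one action.** Fix $w=a_1\dots a_N$. For a cut $Y$, put $\mu_c[Y]=\mu_c(w_{\le\mathrm{last}_c(Y)})$. Put $\mu[Y]=\prod_c\mu_c[Y]$ when this product is defined.

Suppose that $\mu[Y]$ is defined, that $t\in Y$, and that $Y'=Y\setminus\{t\}$ is a cut. We claim that $\mu[Y']$ is defined and has an $a_t$-transition to $\mu[Y]$.

Let $c\in\mathrm{fp}(a_t)$. Since $Y'$ is a cut, no position of $Y$ after $t$ touches $c$. Hence $\mu_c[Y]=\mu_c(w_{\le t})$. Since $Y$ is a cut, it contains every position before $t$ that touches $c$. Hence $\mu_c[Y']=\mu_c(w_{\le t-1})$. For all other cells, $\mu_c[Y']=\mu_c[Y]$. Apply (UX) to the transition (2) at position $t$, with the other cells as the frame. This proves the claim.

**Reaching a cut.** The memory $\mu[\{1,\dots,N\}]$ is defined. Given a cut $Y$, consider first the cuts $Y\cup\{1,\dots,t\}$ and then the cuts $Y\cap\{1,\dots,t\}$, each for $t=N,\dots,0$. Consecutive cuts in this list differ in at most one position. Applying the claim along the first part shows that $\mu[Y]$ is defined. Applying it along the second part shows that $\mu[Y]$ is reachable from $\mu[\emptyset]=\mu_0$ by $w|_Y$.

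By (F3), $\mu[Y]$ has an $a$-transition with result $\mathrm{out}_a(q(w|_Y))$. By (OX) and (F2), this result is $\mathrm{res}_a$ applied to the labels of the fragments $\mu_c[Y]$ for $c\in\mathrm{fp}(a)$. ∎

The label $\lambda_c(w_{\le t})$ depends only on the first $t$ actions. This is a consequence of the model never getting stuck: no choice has to be revised when later actions arrive.

### 5.2 Grid Tests

Fix $b\ge1$ and $K\ge2$, and let $G=\mathbb Z/2^b\mathbb Z$. We order matrix entries lexicographically.

**Definition 5.2 (Grid test).** A *grid test* for a chunk consists of:

- a word $w^x$ for each $x\in G^{K\times K}$, all with the same sequence of footprints;
- a set $P$ of cells;
- for all $1\le i,j<K$, a position $t_{ij}$, a cut $Y_{ij}$ and an action $g_{ij}$.

For all $1\le i,j<K$ we require:

- **(T1)** The part of $w^x$ before position $t_{ij}$ depends only on the entries of $x$ before $(i,j)$.
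- **(T2)** After $w^x|_{Y_{ij}}$, the action $g_{ij}$ returns $\sum_{p\le i\text{ or }q\le j}x_{pq}$.
- **(T3)** For each $c\in\mathrm{fp}(g_{ij})$, either $\mathrm{last}_c(Y_{ij})<t_{ij}$, or $c\in P$ and $Y_{ij}$ contains every position that touches $c$.

**Lemma 5.3 (Grid lemma).** *If a chunk has a grid test, every exact fragmentation of it satisfies*
$$\sum_{c\in P}\log|\Lambda_c|\ \ge\ (K-1)^2\,b.$$

*Proof.* Let $Z$ be the set of matrices whose rows and columns all sum to zero. The upper-left $(K-1)\times(K-1)$ block can be chosen freely and determines the rest, so $|Z|=2^{(K-1)^2b}$. We show that the map $x\mapsto(\lambda_c(w^x))_{c\in P}$ given by Lem. 5.1 is injective on $Z$.

Suppose that distinct $x,x'\in Z$ have the same image. Let $(i,j)$ be the first entry at which they differ. Equality of row sums gives $j<K$, and equality of column sums gives $i<K$.

Compare the labels of a cell $c\in\mathrm{fp}(g_{ij})$ at the cut $Y_{ij}$ in the two words. In the first case of (T3), the label is determined by a prefix that ends before $t_{ij}$, and the two prefixes agree by (T1). In the second case, it is the final label of a cell in $P$, and these agree by assumption.

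By Lem. 5.1(2), the sums in (T2) are equal for $x$ and $x'$. On $Z$, inclusion–exclusion gives
$$\sum_{p\le i\text{ or }q\le j}x_{pq}=-\sum_{p\le i\text{ and }q\le j}x_{pq}.$$
Every entry on the right other than $(i,j)$ precedes $(i,j)$, and so agrees in $x$ and $x'$. Hence $x_{ij}=x'_{ij}$, a contradiction. ∎

## 6 Chunk Instances

Throughout, $G=\mathbb Z/2^b\mathbb Z$ and counters start at $0$. An action returns $\mathsf{null}$ unless stated otherwise.

### 6.1 Plain Counter

The state of our first chunk is a single counter, so $Q=G$. For $b=1$ it is one bit, like the CHERI tag.

**Model description.** Let $K=2^g$ with $g\ge1$. The cells are $\mathsf{row}_p$, $\mathsf{col}_q$ and $\mathsf{guard}_{q,e}$, for $1\le p,q\le K$ and $1\le e\le g$. Thus $n=K(g+2)$, and $K=(1+o(1))\,n/\log n$.

Let $B(p)\subseteq\{1,\dots,g\}$ be the set of positions of the ones in the binary expansion of $p-1$. Then $p>i$ implies $B(p)\not\subseteq B(i)$. This use of subsets of a logarithmic-size set follows Csirmaz [15]. There are two kinds of action:

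- $\mathsf{add}_{pq}(x)$ adds $x\in G$ to the counter. Its footprint is
$$\{\mathsf{row}_p,\mathsf{col}_q\}\cup\{\mathsf{guard}_{q,e}:e\in B(p)\}.$$
- $\mathsf{get}_{ij}$, for $1\le i,j<K$, returns the counter. Its footprint is
$$\{\mathsf{row}_p:p\le i\}\cup\{\mathsf{col}_q:q\le j\}\cup\{\mathsf{guard}_{q,e}:q>j,\ e\notin B(i)\}.$$

Every $\mathsf{add}_{pq}$ shares a cell with every $\mathsf{get}_{ij}$. This is clear if $p\le i$ or $q\le j$. Otherwise, take $\mathsf{guard}_{q,e}$ with $e\in B(p)\setminus B(i)$. Since additions commute, (1) holds.

**Theorem 6.1.** *The plain counter has a fragmentation of width at most $b+n+2\log n+2$. Every exact fragmentation of it has width at least $(K-1)b/2$, and some exact fragmentation has width $Kb$.*

*Proof.* The first claim is Thm. 4.3.

For the lower bound, let $w^x$ list the actions $\mathsf{add}_{pq}(x_{pq})$ in lexicographic order. Let $t_{ij}$ be the position of $\mathsf{add}_{ij}$, and let $g_{ij}=\mathsf{get}_{ij}$. Let $Y_{ij}$ consist of the additions with $p\le i$ or $q\le j$. Two additions share a cell only if they lie in the same row or column, so $Y_{ij}$ is a cut. Put
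$$P=\{\mathsf{row}_p:p<K\}\cup\{\mathsf{col}_q:q<K\}.$$

Conditions (T1) and (T2) are immediate. The row and column cells of $\mathsf{get}_{ij}$ satisfy the second case of (T3). Consider $\mathsf{guard}_{q,e}$ with $q>j$ and $e\notin B(i)$. An addition in $Y_{ij}$ that touches it has $p\le i$ and $e\in B(p)$, hence $p<i$. So this cell satisfies the first case. Since $|P|=2(K-1)$, Lem. 5.3 gives the bound.

For the exact upper bound, keep a separate subtotal for each pair $(p,q)$ in every cell that $\mathsf{add}_{pq}$ touches. Each cell holds at most $K$ subtotals. The action $\mathsf{get}_{ij}$ sees every subtotal at least once and adds up one copy of each. This is a local tracker. ∎

For this chunk, no PCM improves on keeping all the subtotals by more than a factor of $2+o(1)$.

### 6.2 Scheduled Counter

Adding some control state removes the logarithm and shrinks all footprints to at most three cells.

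**Model description.** Let $K\ge2$. The cells are $\mathsf{row}_p$ and $\mathsf{col}_q$ for $1\le p,q\le K$, and $\mathsf{diag}_d$ for $|d|<K$. Thus $n=4K-1$. The *schedule* lists two events for each $(p,q)$, in lexicographic order:

- first $\mathsf{open}_{pq}$, with footprint $\{\mathsf{row}_p,\mathsf{diag}_{p-q}\}$;
- then $\mathsf{add}_{pq}$, with footprint $\{\mathsf{row}_p,\mathsf{col}_q\}$.

A state is a pair $(I,s)$, where $I$ is a cut of the schedule, initially empty, and $s\in G$. The *progress* of a cell is the number of events in $I$ that touch it. An event is *ready* if, for each of its cells, it is the first event of that cell outside $I$. Adding a ready event to $I$ gives a cut.

The actions $\mathsf{open}_{pq}$ and $\mathsf{add}_{pq}(x)$ do nothing unless their event is ready. If it is, they insert it into $I$, and $\mathsf{add}_{pq}(x)$ also adds $x$ to $s$. We then call the action *effective*.

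For $1\le i,j<K$, the action $\mathsf{get}_{ij}$ has footprint $\{\mathsf{row}_i,\mathsf{col}_j,\mathsf{diag}_{i-j}\}$ and leaves the state unchanged. It returns $s$ if
$$\mathsf{add}_{iK}\in I,\qquad\mathsf{add}_{Kj}\in I,\qquad\mathsf{open}_{i+1,j+1}\notin I,\tag{3}$$
and $\mathsf{null}$ otherwise.

**This is a chunk.** Readiness and condition (3) depend only on the progress of the cells in the relevant footprint. Hence updates with disjoint footprints commute.

A cut containing $\mathsf{add}_{pq}$ contains both events of every $(p',q')$ with $p'\le p$ and $q'\le q$. To see this, go back along column $q$ and then along row $p'$. Under (3), the additions in $I$ are therefore exactly those with $p\le i$ or $q\le j$. An action disjoint from $\mathsf{get}_{ij}$ does not change whether (3) holds. When (3) holds, such an action thus cannot be an effective addition, and it preserves $s$. This proves (1).

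A cut is determined by the progress of the rows. The number of additions per row is non-increasing, and each row has at most one further opening. So there are at most $\binom{2K}{K}2^K\le2^n$ cuts, and $\log|Q|\le b+n$.

**Theorem 6.2 (Separation).** *The scheduled counter has a fragmentation of width at most $b+3\log n$. Every exact fragmentation of it has width at least $(n-3)b/8$, and some exact fragmentation has width at most $(n+1)b/4+\log n$.*

*Proof.* **OX upper bound.** A label holds the cell's progress, a stamp in $\{0,\dots,2K^2\}$, and a copy of $s$. All three are initially $0$. An effective action advances the progress of its cells and writes to them the new values of $|I|$ and $s$. Other actions change nothing. A reachable configuration determines $I$ from the progress values and $s$ from the largest stamp, so these updates are functions of the configuration.

The action $\mathsf{get}_{ij}$ tests (3) on the progress of its three cells. If (3) holds, it returns the copy with the largest stamp among them. All effective actions since that copy was written are disjoint from these cells, so the result is correct by (1). We obtain a tracker on the reachable configurations with at most $(2K+1)(2K^2+1)2^b\le n^32^b$ labels per cell.

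**Lower bound.** Let $w^x$ be the schedule with arguments $x_{pq}$. Let $t_{ij}$ be the position of $\mathsf{add}_{ij}$, and let $g_{ij}=\mathsf{get}_{ij}$. Let $Y_{ij}$ contain both events of every $(p,q)$ with $p\le i$ or $q\le j$. Take $P$ as in Thm. 6.1.

Events that share a cell lie on a common row, column or diagonal, so the earlier one has coordinates no larger than the later one. Hence $Y_{ij}$ is a cut. Every action of $w^x|_{Y_{ij}}$ is effective, and (3) holds at the end. This gives (T2), and (T1) is immediate.

For (T3), the cut contains all events of $\mathsf{row}_i$ and $\mathsf{col}_j$. Its last event on $\mathsf{diag}_{i-j}$ is $\mathsf{open}_{ij}$, which precedes $t_{ij}$. By Lem. 5.3, the width is at least $(K-1)b/2=(n-3)b/8$.

**Exact upper bound.** Let $x_{pq}$ be the argument of the effective $\mathsf{add}_{pq}$, and let $S_{pq}=\sum_{p'\le p,\,q'\le q}x_{p'q'}$, with $S_{p0}=0$. Every cell stores its progress. The cell $\mathsf{row}_p$ also stores $S_{pq}$ for each addition it has performed. The cell $\mathsf{col}_q$ stores $S_{pq}$ and $\sum_{p'\le p}x_{p'q}$ for its latest addition.

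These values can be maintained locally, since $S_{pq}=S_{p,q-1}+\sum_{p'\le p}x_{p'q}$. Under (3), $\mathsf{get}_{ij}$ returns $S_{iK}+S_{Kj}-S_{ij}$. This is a local tracker of width at most $Kb+\log n$. ∎

For $b=1$, a model with OX frame alone needs at most $2n^3$ labels per cell. An exact model needs at least $2^{(n-3)/8}$ in some cell. For $b\ge n$, that cell needs $\Omega(n)$ times as many bits as the entire chunk.

### 6.3 Sealed Checksum

Our last instance shows that nondeterministic ghost state remains powerful under UX frame. It would therefore not have been enough to prove the preceding lower bounds for local trackers.

**Model description.** Let $h\ge1$, $k=2h-1$ and $[k]=\{1,\dots,k\}$. The cells are $L$, $R$, and $L_i,R_i$ for $i\in[k]$, so $n=4h$. A state is $(W,S,T,s)$ with $S,T\subseteq W\subseteq[k]$ and $s\in G$. The sets are initially empty. The actions are:

- $\mathsf{put}_i(x)$, on $\{L_i,R_i\}$: if $i\notin W$, insert $i$ into $W$ and add $x$ to $s$.
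- $\mathsf{sealL}_i$, on $\{L,L_i\}$: if $i\in W$, insert $i$ into $S$.
- $\mathsf{sealR}_i$, on $\{R,R_i\}$: if $i\in W$, insert $i$ into $T$.
- $\mathsf{get}$, on $\{L,R\}$: return $s$ if $S\cup T=[k]$, and $\mathsf{null}$ otherwise.

Updates with disjoint footprints commute. Only the puts are disjoint from $\mathsf{get}$. They preserve $S$ and $T$, and do nothing once $S\cup T=[k]$. So (1) holds.

**Theorem 6.3.** *The sealed checksum has an exact fragmentation of width $b+O(n)$. Every local tracker for it has width at least $(n/8-1)b$.*

*Proof.* **Configurations.** Each of $L_i$ and $R_i$ holds a flag and a value in $G\cup\{\bot\}$. Each of $L$ and $R$ holds a nonempty list of *entries*. An entry consists of a subset of $[k]$, a *guess* in $G$ and a stamp in $\mathcal T_n$. The subsets in a list start at $\emptyset$ and grow by one element at a time. A configuration is *valid* if:

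- **(V1)** $L_i$ and $R_i$ hold the same value.
- **(V2)** The flag of $L_i$ is set exactly when $i$ is in the last subset of $L$, and then its value is not $\bot$. The same holds for $R_i$ and $R$.
- **(V3)** Whenever the subsets of an entry of $L$ and an entry of $R$ cover $[k]$, one of their stamps beats the other, and the guess with the winning stamp is the sum of all $k$ values.

Initially, all values are $\bot$, all flags are clear, and each list has one entry.

**Steps.** Steps lead from valid configurations to valid configurations. The action $\mathsf{put}_i(x)$ replaces $\bot$ by $x$ in $L_i$ and $R_i$. If $L_i$ has a value and a clear flag, $\mathsf{sealL}_i$ sets the flag and appends to $L$ an entry that adds $i$. Its guess and stamp may be any that keep the configuration valid. The action $\mathsf{sealR}_i$ is symmetric. In all other cases nothing changes. The action $\mathsf{get}$ returns the winning guess of the two last entries if they cover $[k]$, and $\mathsf{null}$ otherwise.

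A step always exists. A put that replaces $\bot$ preserves validity because $i$ is in no subset, so (V3) is vacuous. A seal can guess the sum of the values present and choose a stamp that beats the at most $k+1$ stamps in the other list. By (V3), $\mathsf{get}$ returns the chunk's result.

**The memory model.** Define memories, composition and misses from the valid configurations as in Lem. 4.2. The other transitions are the restrictions of steps. Then (OX) holds as in that lemma.

For (UX), suppose $\mu$ steps to $\mu'$ under $a$, and $\mu'\cdot\varphi$ extends to a valid configuration $\gamma'$. Obtain $\gamma$ from $\gamma'$ by restoring the cells of $\mathrm{fp}(a)$ to their contents in $\mu$. We check that $\gamma$ is valid.

- If the step changed nothing, then $\gamma=\gamma'$.
- Undoing a seal removes the last entry and clears its flag, which preserves (V1)–(V3).
- When we undo $\mathsf{put}_i$, both flags are clear by (V2). So $i$ is in no subset of $\gamma'$, conditions (V1) and (V2) are preserved, and (V3) is vacuous.

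Apart from validity, the rules for steps inspect only $\mathrm{fp}(a)$. Hence $\gamma$ steps to $\gamma'$ with the same result, and restricting this step gives (UX).

The label of $L_i$ or $R_i$ is its content. The label of $L$ or $R$ is only its last entry. Let $\mathsf{Frag}(c;\lambda)$ hold of the memories with domain $\{c\}$ and label $\lambda$. Then (F1)–(F3) hold, and the width is $b+O(n)$.

**Local trackers.** Take a local tracker of width $\omega$. Choose $x_1,\dots,x_k\in G$ independently and uniformly. Run all $\mathsf{put}_i(x_i)$. Then seal a set $S$ on the left and a set $T$ on the right, each in increasing order.

Let $U_S$ be the final label of $L$ paired with $\sum_{i\in S}x_i$. By locality, it is a function of $(x_i)_{i\in S}$ that does not depend on $T$. Define $V_T$ likewise for $R$.

Suppose $|S|=|T|=h$ and $S\cap T=\{i\}$, so that $S\cup T=[k]$. The two labels determine the total. Together with the two partial sums, the total determines $x_i$. Moreover, $U_S$ and $V_T$ are independent given $x_i$. In terms of mutual information,
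$$b=\mathrm I(x_i;U_S,V_T)\le\mathrm I(x_i;U_S)+\mathrm I(x_i;V_T).$$
As the $x_i$ are independent, $\sum_{i\in S}\mathrm I(x_i;U_S)\le\mathrm H(U_S)\le\omega+b$, and likewise for $V_T$.

Sum over all pairs $(S,i)$ with $|S|=h$ and $i\in S$. The map $(S,i)\mapsto(T,i)$, where $T=([k]\setminus S)\cup\{i\}$, permutes these pairs. We obtain $hb\le2(\omega+b)$, that is, $\omega\ge(n/8-1)b$. ∎

## 7 Related Work

**Compositional symbolic execution.** The frame properties, chunks and tag fragments that motivate this paper come from Lööw et al. [1]. Our results leave their soundness theorems intact and bound the size of the instances to which those theorems apply. The combinators of Ayoun et al. [2] produce memory models in the same sense. Our lower bounds therefore apply to any exact fragmentation built with them.

**Program logics.** Calcagno, O'Hearn and Yang [5] study local actions over abstract resources. Raza and Gardner [6] and Costanzo and Shao [7] strengthen locality by restricting how a frame may remove behaviours. ISL [3] and exact separation logic [4] record deallocation to obtain UX frame. The nondeterministic ghost updates of §4 resemble the frame-preserving updates of Iris [8]. The reordering in Lem. 5.1 is a mover argument in the style of Lipton [19].

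**Asynchronous automata.** Local trackers are essentially Zielonka's deterministic asynchronous automata [9] with outputs, and Cor. 4.4 is a direct application of [10]. The closest earlier lower bound is also in [10]. It shows that locally rejecting deterministic automata can need exponentially many local states in the number of processes. Bérard et al. [11] give a lower bound for the same class under fairness. Those bounds assume deterministic local updates. Ours allow each label to depend on the entire preceding execution, and Thm. 6.3 shows that this freedom can save a factor of $\Omega(n)$ in width.

**Replication, secret sharing and labelling.** Thm. 4.3 combines quorum replication, in which the newest copy wins [14], with bounded time-stamps [12, 13]. Burckhardt et al. [17] prove metadata lower bounds for replicated data types, including counters, in a message-passing model. The guards of §6.1 adapt a device from Csirmaz's secret-sharing lower bound [15], and the subtotals correspond to replicated sharing [20]. Counting the answers determined by a few labels is standard for distance labelling [16]. Lem. 5.3 adds to this that labels chosen before an input was supplied need not be counted. The entropy calculation in Thm. 6.3 is a standard direct-sum argument [18].

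## 8 Conclusion

We have shown how far the fragments of the CHERI memory model generalise, for finite deterministic chunks and non-blocking models whose per-cell resources determine results. With OX frame alone, a copy of the chunk and a time-stamp in each cell always suffice. With both frame properties, finite resources still exist. However, they may have to be $\Omega(n)$ times larger than the chunk, or exponentially wider than the best OX resources, for every choice of PCM. It remains to be seen whether the memory model of an existing language exhibits such a gap.
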